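# On the worst-case quality of quadratic assignment bounds for graph bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the two semidefinite programming (SDP) bounds on graph bandwidth of de Klerk, E.-Nagy and Sotirov stay below an absolute constant on a family of $n$-vertex trees of bandwidth $\Omega(\log n)$. One polynomially separable family of linear inequalities removes this defect. These inequalities define a linear programming lower bound, and every graph on which this bound is at most $k$, where $k\ge2$, has bandwidth $k^{O(k)}$. They hold at the second level of the doubly nonnegative Lasserre hierarchy for the quadratic assignment problem. An exponential loss is unavoidable: for every fixed level there are forests with bound at most $k$ and bandwidth $2^{\Omega(k)}$.

**Keywords:** graph bandwidth, semidefinite programming, quadratic assignment problem, Lasserre hierarchy, asteroidal triples

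## 1 Introduction

Let $G=(V,E)$ be a simple graph on $n$ vertices. A numbering of $G$ is a bijection $\phi:V\to\{1,\dots,n\}$, and the bandwidth of $G$ is
$$\mathrm{bw}(G)=\min_\phi\max_{uv\in E}|\phi(u)-\phi(v)|.$$

Approximating the bandwidth within any constant factor is NP-hard [8]. Dunagan and Vempala [9] obtained a polylogarithmic factor from the SDP bound $\mathrm{bw}_{BKRV}$ of Blum et al. [2]. Povh and Rendl [15] derived another SDP bound, $\mathrm{bw}_{PR}$, from graph partitioning. De Klerk, E.-Nagy and Sotirov [6] used the relaxation of the quadratic assignment problem (QAP) by Zhao et al. [16] to define two further bounds $\mathrm{bw}_{ZKRW}\le \mathrm{bw}_{dKS}$. The stronger one was exact on all trees and grids in their experiments.

A basic requirement for a lower bound is that it should tend to infinity with the bandwidth. The classical bounds fail this test. Subdivided binary trees can have bounded local density and unbounded bandwidth [5], and there are such trees of bounded pathwidth as well [4].

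Guarantees that do not depend on $n$ have come from combinatorial algorithms. Dregi and Lokshtanov [7] number a tree of bandwidth $k$ with bandwidth $k^{O(k)}$. For general graphs, Chudnovsky, Lokshtanov and Nevo [3] recently achieved $(10^{85}k^{28})^{4^k}$ in time $2^{O(9^k)}n^{O(1)}$. We know of no convex relaxation for which a guarantee of this kind has been proved.

### Main results and outline

In Section 2 we place $\mathrm{bw}_{ZKRW}=\mathrm{bw}_1$ at the bottom of a Lasserre-type hierarchy $\mathrm{bw}_1\le\mathrm{bw}_2\le\cdots$, and we introduce a linear programming (LP) bound $\mathrm{bw}_{AT}\le\mathrm{bw}_2$. We then prove the following, without any complexity assumption.

- There are arbitrarily large trees with $\mathrm{bw}_{dKS}=O(1)$ and bandwidth $\Omega(\log n)$. All four SDP bounds above are bounded on these trees (Section 3).
- Every graph with $\mathrm{bw}_{AT}\le k$, where $k\ge2$, has bandwidth $k^{O(k)}$ (Section 4).
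- For each fixed $r$ there are forests with $\mathrm{bw}_r\le k$ and bandwidth $2^{\Omega(k)}$, the constant depending on $r$ (Section 5).

Thus the second level is the first one that characterizes bounded bandwidth. No fixed higher level improves its guarantee by more than a factor $O(\log k)$ in the exponent.

For the traveling salesman problem, unbounded gaps of the corresponding QAP relaxations were found by Gutekunst and Williamson [11], with a different construction.

### Notation

We write $I$ and $J$ for the identity and all-ones matrices, $\otimes$ for the Kronecker product, and $y_+=\max\{y,0\}$. Graph distance is denoted by $\mathrm{dist}$. It is infinite when there is no connecting path. For a matrix $(z_{uv})$ and a vertex set or path $X$, put $z_u(X)=\sum_{v\in X}z_{uv}$. Implied constants are absolute unless stated otherwise.

## 2 Relaxations for graph bandwidth

In this section $G$ has at least one edge.

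### 2.1 The bounds of de Klerk, E.-Nagy and Sotirov

We use a vector form of the relaxation. A *placement* of a graph on an interval of integers, called *sites*, consists of a unit vector $x_0$ and vectors $x_{v,p}$, one for each vertex $v$ and site $p$, such that
$$\sum_p x_{v,p}=x_0,\qquad \langle x_{v,p},x_{v,q}\rangle=0\quad(p\ne q),\qquad \langle x_{u,p},x_{v,q}\rangle\ge0. \tag{1}$$
Note that $\langle x_0,x_{v,p}\rangle=\|x_{v,p}\|^2$. A random map from vertices to sites gives a placement in $L^2$, with $x_0=1$ and $x_{v,p}$ the indicator that $v$ is sent to $p$.

Put $N_q=\sum_v x_{v,q}$. We say that the placement

- has *stretch* at most $k$ if $\langle x_{u,p},x_{v,q}\rangle=0$ whenever $uv\in E$ and $|p-q|>k$;
- has *load* at most $C$ if $\langle x_{u,p},N_q\rangle\le C\|x_{u,p}\|^2$ for all $u,p,q$;
- has *mean load* at most $C$ if $\langle x_0,N_q\rangle\le C$ for all $q$;
- is *$c$-full* if $N_q=cx_0$ for all $q$;
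- *fixes* $v$ if $x_{v,p}=x_0$ for some $p$.

The feasible matrices of the QAP relaxation [6, (7)] are the Gram matrices of the 1-full placements. Indeed, its constraints make the $n$ sums $\sum_p x_{v,p}$ unit vectors whose total has norm $n$, so these sums coincide, and the same applies to the $N_q$. The objective value equals $2|E|$ precisely when no edge has weight outside the prescribed band.

Hence $\mathrm{bw}_{ZKRW}(G)$ is the least stretch of a 1-full placement. The bound $\mathrm{bw}_{dKS}(G)$ is the least $k$ such that each vertex is fixed by some 1-full placement of stretch at most $k$.

### 2.2 Higher levels

Now regard the $x_{v,p}$, $1\le p\le n$, as commuting variables. Let $\mathrm{bw}_r(G)$ be the least integer $k$ for which there is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2r$ with the following properties:

1. $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}$ is nonnegative on squares and on monomials.
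2. $\tilde{\mathbb E}$ vanishes on all multiples of $x_{v,p}^2-x_{v,p}$, of $\sum_p x_{v,p}-1$, of $\sum_v x_{v,p}-1$, and of $x_{u,p}x_{v,q}$ for $uv\in E$, $|p-q|>k$.

This is Lasserre's hierarchy [13] with nonnegativity added. Its first level is $\mathrm{bw}_{ZKRW}$. At level $r$, any $2r$ vertices have a joint distribution of positions, and these distributions are consistent.

### 2.3 A new LP relaxation

Among three vertices on a line, one lies between the other two. Every path joining those two must pass close to it. This suggests the *asteroidal inequalities*
$$z_a(P_{bc})+z_b(P_{ac})+z_c(P_{ab})\ge1, \tag{2}$$
where $a,b,c$ are any vertices and $P_{uv}$ is any path from $u$ to $v$. Define
$$\mathrm{bw}_{AT}(G)=\min\{k:\ z_{uv}=z_{vu}\ge0,\ \ z_{vv}=1,\ \ z_v(V)\le k,\ \ z\text{ satisfies (2)}\}. \tag{3}$$
The inequalities can be separated by shortest path computations, so (3) is solvable in polynomial time. They are a fractional version of excluding asteroidal triples, a condition used for bandwidth approximation in [12].

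**Lemma 1** *We have $\mathrm{bw}_{AT}(G)\le\mathrm{bw}_2(G)\le\mathrm{bw}(G)$.*

*Proof.* Evaluation at an optimal numbering gives the second inequality. For the first, let $k=\mathrm{bw}_2(G)$ and $f(y)=(1-|y|/k)_+$, and put
$$z_{uv}=\sum_{p,q}f(p-q)\,\tilde{\mathbb E}\,x_{u,p}x_{v,q}. \tag{4}$$
Then $z_{vv}=1$ and $z_v(V)\le\sum_{y\in\mathbb Z} f(y)=k$.

Write $\phi$ for the positions in the local distributions. Given $a$ and $b$, let
$$\psi(w)=\min\{1,\,(1\pm(\phi(w)-\phi(a))/k)_+\},$$
with the plus sign if $\phi(b)\le\phi(a)$ and the minus sign otherwise. Then $\psi(b)=f(\phi(b)-\phi(a))$, and $\psi(c)=1$ if $a$ lies weakly between $b$ and $c$.

For an edge $ww'$ we have $\psi(w')-\psi(w)\le f(\phi(w')-\phi(a))$. This is clear if $\psi(w')$ equals the right-hand side. Otherwise $w'$ lies beyond $a$, at some distance $\delta$, and $\psi(w)\ge\min\{1,\delta/k\}$.

Each such inequality involves at most four vertices. Taking expectations and summing along $P_{bc}$ shows that $z_a(P_{bc})$ is at least the probability that $a$ lies weakly between $b$ and $c$. The three such probabilities add up to at least one. ■

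By (4), the inequalities (2) can also be added directly to the first level as cuts.

## 3 Trees on which the SDP bounds fail

Our examples are subdivided binary trees, as in [5], with three long paths attached. In a numbering of such a tree, some subtree must be crossed by many paths. We show that in a placement a path can pass a subtree without ever being seen next to it.

### 3.1 Placements of bounded load

**Lemma 2** *For each integer $s\ge1$ there are $5s$ distinct integer walks from $0$ to $11s$, each with $7s$ steps of size $1$ or $2$, and weights $\pm1/s$ on them of total $1$, with the following property. At every time, the total weight at each site is nonnegative, and it is zero at each site of $[5s,6s)$.*

*Proof.* For each $y\in[3s,6s)$ fix an initial walk of $3s$ steps from $0$ to $y$. For each $y\in[5s,8s)$ fix a final walk of $3s$ steps from $y$ to $11s$. A whole walk is now determined by its middle $s$ steps.

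Give weight $1/s$ to the $3s$ walks whose middle part starts in $[3s,6s)$ and uses steps of size $2$. Give weight $-1/s$ to the $2s$ walks whose middle part starts in $[4s,6s)$ and uses steps of size $1$.

The initial parts cancel, except for positive ones that stay below $4s$. The final parts cancel, except for positive ones that start at or above $7s$. At time $3s+\tau$, where $0\le\tau\le s$, the weight is $1/s$ on
$$[3s+2\tau,\,4s+\tau)\ \cup\ [6s+\tau,\,6s+2\tau)$$
and zero elsewhere. ■

Put $m=26$ and $s_t=(25m+1)^t$. Let $H_0$ be a single vertex. Form $H_{t+1}$ by joining a new root to the roots of two copies of $H_t$, using two paths (*branches*) of $14ms_t$ edges each. By induction, $s_t\le|V(H_t)|\le2s_t$.

**Lemma 3** *For each vertex $v_0$ of $H_t$ there is a placement of $H_t$ on $[0,s_t)$, of stretch at most $2$ and load at most $12$, that fixes $v_0$ and fixes the root at $0$.*

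*Proof.* We first ignore $v_0$ and obtain load at most $9$ and mean load at most $3$. This is trivial for $H_0$. Suppose it is done for $H_t$, and let $s=s_t$. Call one branch of $H_{t+1}$ and its copy of $H_t$ *main*, and the other two *side*.

*The main part.* The main branch takes $7ms$ steps of size $2$. It then follows $m$ independent walks in succession, each chosen uniformly from those of Lemma 2. It ends at $25ms$, and the placement of the main copy is translated to start there. Let $I_i$ be the translate of $[5s,6s)$ belonging to the $i$-th walk.

*The choice of an interval.* Let $h_i=\pm5$ be the density of the signed weights of the $i$-th walk with respect to the uniform distribution. The functions $\eta_i=h_i-1$ have mean zero, are orthogonal, and have squared norm $24$. Let $\bar\eta$ be their average and let $\kappa=m/(m-1)$.

Since $24\kappa^2<m$, there are vectors $\beta_1,\dots,\beta_m$, orthogonal to all functions of the walks, with Gram matrix $m^{-2}(m-24\kappa^2)(I-J/m)$. Put
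$$\alpha_i=\frac1m\bigl(1+\kappa(\eta_i-\bar\eta)\bigr)+\beta_i .$$
Then $\sum_i\alpha_i=1$ and $\langle\alpha_i,\alpha_j\rangle=\delta_{ij}/m$. For a function $F$ of the $j$-th walk,
$$m\langle\alpha_i,F\rangle=\begin{cases}\mathbb E[h_iF]&\text{if }j=i,\\ \mathbb E[(1-\eta_j/25)F]&\text{if }j\ne i.\end{cases}$$
Here $0<1-\eta_j/25<2$. By Lemma 2, $\langle\alpha_i,x_{v,q}\rangle\ge0$ for every vertex $v$ of the main branch. The sum of these numbers over $v$ is at most $5/m$, and it is zero if $q\in I_i$.

*The side part.* For each $i$, fix a walk of $14ms$ steps of size $1$ or $2$ from $0$ to the first site $a_i$ of $I_i$. For a vertex $v$ of the side branch, let $x_{v,p}$ be the sum of the $\alpha_i$ whose walk puts $v$ at $p$. For a vertex $v$ of the side copy, put $x_{v,a_i+p}=\alpha_i\otimes x'_{v,p}$, where $x'$ is the placement of $H_t$.

The two copies occupy separate tensor factors, and an omitted factor is understood to be the distinguished unit vector. The result satisfies (1) and has stretch at most $2$.

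*The load.* We count the roots of the copies as part of the copies. The mean load is at most $2+3/m$ below $25ms$, and at most $3$ from there on. For $\langle x_{u,p},N_q\rangle/\|x_{u,p}\|^2$ there are three cases.

- Let $u$ be in the side copy and $p\in I_i$. If $q\in I_i$, only the side copy contributes, so the ratio is at most $9$. For other $q$ it is at most $6$.
- Let $u$ be in the main copy. The ratio is at most $9$ on the sites of that copy, and it equals the mean load elsewhere.
- For any other $u$, the main branch contributes at most $5$, the side branch at most $1$, and the copies together at most $3$.

This completes the induction.

To fix $v_0$, always choose as main the part that contains it. This suffices if $v_0$ is the root of a copy. Otherwise $v_0$ is interior to a branch of some copy of $H_j$ whose root is fixed. In this one copy, send both branches along the same deterministic walk to $25ms_{j-1}$. Place the two copies of $H_{j-1}$ there, in separate tensor factors.

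This gives load at most $12$ and mean load at most $6$. From then on the modified placement is used only as a main copy, and the same three cases show that both bounds persist. ■

### 3.2 Filling the sites

We use Grothendieck's inequality in the following form; see [14]. If $a_p,b_q$ are vectors of norm at most one, then the matrix $(\langle a_p,b_q\rangle)$ is an absolute constant times a convex combination of matrices $xy^T$, where $x$ and $y$ have entries $\pm1$.

We also use *unbiased rounding*. A real vector with integer sum is the mean of a random integer vector with the same sum, obtained by rounding each entry up or down.

**Lemma 4** *There is an absolute integer constant $a$ with the following property. Let a rooted graph on $n$ vertices have a placement on $[0,n)$, of stretch at most $2$ and load at most $12$, that fixes the root at $0$. Attach to the root two paths of $(a+1)n$ new vertices each. Then the placement extends to a $(2a+3)$-full placement of stretch at most $2$.*

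*Proof.* Let $\rho_q=\langle x_0,N_q\rangle$ and $\nu_q=N_q-\rho_qx_0$. The load bound gives $\rho_q\le12$ and $\|N_q\|^2\le144$. Also $\sum_q\rho_q=n$ and $\sum_q\nu_q=0$. Let $Z$ be an unbiased rounding of $\rho$, and put
$$\Sigma=(\langle\nu_p,\nu_q\rangle)_{p,q}-\mathrm{Cov}(Z).$$
This matrix is symmetric and has zero row sums. Its entries have the form $\langle a_p,b_q\rangle$ with vectors of bounded norm. Hence $\Sigma=4\,\mathbb E[XY^T]$ for random vectors $X,Y$ with entries $O(1)$, which we take independent of $Z$.

Subtract from each of $X,Y$ the average of its entries. Then round the two vectors, independently given their values, and multiply both by one random sign. None of these operations changes $\mathbb E[XY^T]$. Now $X$ and $Y$ are bounded integer vectors with sum zero and mean zero, and
$$\mathrm{Cov}(X+Y)-\mathrm{Cov}(X-Y)=\Sigma. \tag{5}$$
Put $A_q=a+X_q-Y_q$ and $B_q=a+1-Z_q-X_q-Y_q$. Both vectors have sum $an$, and their entries are at least $2$ when $a$ is large.

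*The first path.* Given $A$, form a cyclic sequence of sites that runs from $0$ to $n-1$ and back, in steps of size at most one, and visits $q$ exactly $A_q$ times. Place the last $an$ vertices of the path along this sequence, starting at a uniformly random point. Given $A$, each of them is at $q$ with probability $A_q/(an)$.

If the first of these vertices is at $j$, place the initial $n$ vertices of the path on the sites
$$0,1,\dots,j-1,\ j+1,j+3,\dots,\ \dots,j+4,j+2,j.$$
This uses each site once, with steps of size at most $2$. Join the resulting $L^2$ space to the given space by identifying $1$ with $x_0$ and making their orthogonal complements orthogonal to each other. Inner products between the two placements are then nonnegative.

*The second path.* Carry out the same construction with $B$, in a separate $L^2$ space. In the space built so far, put
$$B'_q=(2a+1)x_0-N_q-A_q .$$
By (5), the families $(x_0,B'_0,\dots,B'_{n-1})$ and $(1,B_0,\dots,B_{n-1})$ have the same Gram matrix. Identify their spans, and again make the complements orthogonal.

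Every indicator belonging to the second path has, as its conditional expectation given $B$, a nonnegative combination of the $B_q$. For the initial $n$ vertices this holds because their indicators are sums of indicators of the next vertex. This combination is therefore the projection of the indicator onto the common subspace.

It remains to check that $\langle x,B'_q\rangle\ge0$ for each placement vector $x$ of the original graph or of the first path. In both cases
$$\langle x,B'_q\rangle\ge\bigl(2a+1-12-a-O(1)\bigr)\|x\|^2,$$
which is nonnegative for large $a$. The vectors at site $q$ now sum to $N_q+A_q+B'_q+2x_0=(2a+3)x_0$. ■

**Lemma 5** *A $c$-full placement of stretch at most $2$, where $c\ge3$ is an integer, yields a 1-full placement of stretch less than $3c$. One fixed vertex can be kept fixed.*

*Proof.* Replace each site $p$ by $c$ consecutive sites $(p,1),\dots,(p,c)$. The matrix
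$$L^p_{uv}=c\|x_{u,p}\|^2\delta_{uv}-\langle x_{u,p},x_{v,p}\rangle$$
has zero row sums and nonpositive off-diagonal entries, so it is positive semidefinite. In a new orthogonal space for each $p$, take vectors $e_{v,p,i}$ with Gram matrix $L^p\otimes(I-J/c)/(c(c-1))$. They sum to zero over $i$, and also over $v$.

Put $y_{v,(p,i)}=x_{v,p}/c+e_{v,p,i}$. Then
$$\langle y_{u,(p,i)},y_{v,(p,j)}\rangle=\begin{cases}\delta_{ij}\|x_{u,p}\|^2/c&\text{if }u=v,\\(1-\delta_{ij})\langle x_{u,p},x_{v,p}\rangle/(c(c-1))&\text{if }u\ne v.\end{cases}$$
Inner products between different old sites are divided by $c^2$. This is the required placement.

If $v_0$ is fixed at $p$, fix it at $(p,1)$ and apply the construction at $p$ to the other vertices, with $c-1$ in place of $c$. ■

**Theorem 6** *There are absolute constants $C,c>0$ and arbitrarily large trees $T$ with*
$$\mathrm{bw}_{ZKRW}(T)\le\mathrm{bw}_{dKS}(T)\le C\qquad\text{and}\qquad\mathrm{bw}(T)\ge c\log|V(T)|.$$

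*Proof.* Let $n=|V(H_t)|$. Obtain $T$ by attaching three paths of $(a+1)n$ new vertices each to the root of $H_t$. Then $\log|V(T)|=O(t)$ for $t\ge1$.

Given a vertex $v_0$, place one of the three paths deterministically, with $a+1$ consecutive vertices at each site. Choose the path containing $v_0$, if there is one. Place the rest of $T$ by Lemmas 3 and 4. The result is $(3a+4)$-full and fixes $v_0$, so Lemma 5 gives $\mathrm{bw}_{dKS}(T)<9a+12$.

For the lower bound, take a numbering of $H_{t+2}$ of bandwidth $b$. One of the four copies of $H_t$ contains neither the first nor the last vertex, and the path between these two vertices avoids that copy. Every edge of the copy of length $b$ has a vertex of this path strictly between its ends. Deleting all vertices outside the copy therefore gives $\mathrm{bw}(H_t)\le b-1$. Thus $\mathrm{bw}(T)\ge\mathrm{bw}(H_t)\ge\lfloor t/2\rfloor$. ■

**Remark 7** The other two bounds compared in [6] are also bounded on these trees. Take a 1-full placement of stretch $k$ of an $n$-vertex graph.

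Summing its vectors over three consecutive intervals of sizes $m_1,m_3,m_2$ gives a feasible point of [6, (3)] of value at most $(k-m_3)_+(k-m_3+1)/2$. Hence $\mathrm{bw}_{PR}\le k$.

The vectors $\sum_p n(\cos\frac{\pi p}{2n},\sin\frac{\pi p}{2n})\otimes x_{v,p}$ are feasible for the relaxation of Blum et al., with value at most $(\pi k/2)^2$. The spreading constraints hold because, given the site of one vertex, the others are assigned by a doubly stochastic matrix. Hence $\mathrm{bw}_{BKRV}\le\lceil3k/2\rceil$.

## 4 Rounding the LP relaxation

Fix an integer $k\ge2$ and a feasible solution $z$ of (3) with row sums at most $k$. It restricts to a feasible solution on every subgraph.

We use a decomposition scheme that appears in [3] for subtrees of large pathwidth. One packs certain connected sets, shows that they are arranged along a path, and uses local density to hit them with few vertices. Here the sets are defined by $z$. A single exponential bound results because the following gluing step loses a factor that does not depend on the bandwidth of the pieces.

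### 4.1 Density and folding

**Lemma 8** *In any subgraph of $G$, a ball of integer radius $\rho$ has at most $3k(2\rho+1)$ vertices. In particular, all degrees are less than $9k$.*

*Proof.* Let the ball have $m$ vertices. Join each pair of them by a path with at most $2\rho+1$ vertices. For independent uniform $a,b,c$ in the ball, each term of (2) has expectation at most $k(2\rho+1)/m$. ■

**Lemma 9** *Let $\alpha,K\ge1$, and let $F$ have $m$ vertices and bandwidth at most $K$. Let $L,R$ be sets of at most $\alpha$ vertices each, with $\mathrm{dist}(L,R)>m/\alpha$. Then $F$ has a numbering of bandwidth at most $48\alpha^2K$ that begins with $L$ and ends with $R$.*

*Proof.* We may assume $m\ge1$. Let $\phi$ have bandwidth at most $K$. Put $Y=\phi(L\cup R)\cup\{0\}$ and $w=m/(12\alpha^2)$. For $y\in[0,m]$, let $d(y)$ be the distance from $y$ to $Y$. Let $\tau(y)\in[0,w]$ be the distance from $d(y)$ to the odd multiples of $w$.

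The function $d$ has at most $6\alpha$ linear pieces, each of slope $\pm1$. Therefore $\tau$ has a zero in every closed subinterval of length $12\alpha w=m/\alpha$. It has at most $m/w+12\alpha\le24\alpha^2$ linear pieces, also of slope $\pm1$, and it equals $w$ on $Y$.

Delete each edge $uv$ for which $\tau$ has a zero between $\phi(u)$ and $\phi(v)$, endpoints included. Every remaining path has fewer than $m/\alpha$ edges, so no component meets both $L$ and $R$. Set $f=\tau\circ\phi$ on the components that meet $R$, and $f=-\tau\circ\phi$ on the others.

Then $f=-w$ on $L$ and $f=w$ on $R$. Moreover, $|f(u)-f(v)|\le K$ on every edge, including the deleted ones. An interval of length $K$ contains the values of at most $24\alpha^2(K+1)$ vertices. Sort the vertices by $f$, breaking ties so that $L$ comes first and $R$ comes last. ■

Call $\emptyset=P_0\subseteq P_1\subseteq\dots\subseteq P_l=V(F)$ an *$\alpha$-chain* if at most $\alpha$ edges leave each $P_i$ and
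$$\mathrm{dist}\bigl(P_{i-1},V(F)\setminus P_i\bigr)>2+|P_i\setminus P_{i-1}|/\alpha\qquad(1\le i\le l).$$
The sets $P_i\setminus P_{i-1}$ are its *slices*.

**Corollary 10** *Let $F$ be a subgraph of $G$, and let $\alpha,K\ge1$.*

*(a) If $\mathrm{bw}(F-S)\le K$, then $\mathrm{bw}(F)=O(k^2(|S|+1)^2K)$.*

*(b) If $F$ has an $\alpha$-chain whose slices induce graphs of bandwidth at most $K$, then $\mathrm{bw}(F)\le48\alpha^2K$.*

*Proof.* For (a), apply Lemma 9 to $F-S$, with $L$ the set of neighbors of $S$ and $R=\emptyset$. Then put $S$ in front.

For (b), note that edges join only equal or consecutive slices. Apply Lemma 9 to each slice, with $L$ and $R$ the sets of vertices adjacent to the previous and the next slice. Concatenate the numberings. Edges between slices have length less than $2\alpha$. ■

### 4.2 The upper bound

**Theorem 11** *There is an absolute constant $C$ such that, for every integer $k\ge2$, every graph $G$ with $\mathrm{bw}_{AT}(G)\le k$ satisfies $\mathrm{bw}(G)\le k^{Ck}$. In particular, this holds if $\mathrm{bw}_2(G)\le k$.*

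*Proof.* For a nonempty vertex set $X$, let $w(X)=\max_{v\in X}z_v(X)$. Thus $1\le w(X)\le k$. For a suitable $\gamma=k^{O(1)}$ we prove, by induction on $j$, that every connected induced subgraph $H$ with $w(V(H))\le j/10$ has bandwidth at most $\gamma^j$. The statement is vacuous for $j<10$, and $j=10k$ gives the theorem.

Let $H$ be given and put $K=\gamma^{j-1}$. Call a connected set $X\subseteq V(H)$ *heavy* if $w(X)>(j-1)/10$. Such a set contains a *witness* $v$ with
$$z_v(V(H)\setminus X)<1/10. \tag{6}$$
By induction, an induced subgraph without heavy sets has bandwidth at most $K$. We may therefore assume that $H$ has a heavy set.

**Step 1: subgraphs with few disjoint heavy sets.** Suppose an induced subgraph $F$ of $H$ has at most $p$ disjoint heavy sets. We claim that $O(pk^2)$ vertices meet all its heavy sets. By Corollary 10(a), this implies
$$\mathrm{bw}(F)=O\bigl((p+1)^2k^6K\bigr). \tag{7}$$

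Let $X$ be a smallest heavy set in $F$, of size $m$. It suffices to find $O(k^2)$ vertices that meet every heavy set intersecting $X$, because $F-X$ has at most $p-1$ disjoint heavy sets. If $m<20k$, take $X$ itself.

Otherwise put $\rho=\lfloor m/(20k)\rfloor$. Choose a maximal set $Q\subseteq X$ with pairwise distances in $F[X]$ greater than $\rho$. The balls of radius $\lfloor\rho/2\rfloor$ in $F[X]$ around these points are disjoint, so $|Q|\le2m/\rho=O(k)$.

By Lemma 8, the ball of radius $2\rho$ in $F$ around a point of $Q$ has at most $15k\rho<m$ vertices. One of its spheres, of radius in $(\rho,2\rho]$, has at most $15k$ vertices. Take one such sphere for each point of $Q$. A connected set that meets $X$ and avoids these spheres lies in one of the balls, and so is too small to be heavy. This proves the claim.

**Step 2: a path of heavy sets.** Take a largest family of disjoint heavy sets in $H$. Enlarge it to a partition $X_1,\dots,X_p$ of $V(H)$ into connected sets. These are still heavy; let $v_i$ be a witness in $X_i$. Since the family is largest, a union of $q$ parts contains at most $q$ disjoint heavy sets.

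There are no three parts of which each two can be joined by a path avoiding the third. Otherwise, by (6), their witnesses would make the left-hand side of (2) less than $3/10$. The connected graph obtained by contracting the parts therefore has no vertex of degree at least three and is not a cycle. Hence it is a path, and we index the parts along it. We write $X_{\le i}$ and $X_{\ge i}$ for the corresponding unions.

Put $h=10k$. If $p\le2h$, then (7) finishes the induction step, so assume $p>2h$.

**Step 3: large parts force large distances.** For $h<i\le p-h$, define
$$\delta_i=\mathrm{dist}(X_{\le i-h},X_{\ge i+h})\ge2h,$$
where distances are now taken in $H$. Let $P$ be a path attaining this distance, and let $c\in X_i$. Since $z_c(V)\le k$, there are indices $i-h\le a<i<b\le i+h$ with $z_c(X_a)\le1/10$ and $z_c(X_b)\le1/10$.

Apply (2) to $v_a,v_b,c$. Join $c$ to $v_b$ avoiding $X_a$, join $c$ to $v_a$ avoiding $X_b$, and join $v_a$ to $v_b$ inside $X_a\cup P\cup X_b$. By (6) we obtain $z_c(P)\ge1/2$.

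Summing over $c\in X_i$ and using the symmetry of $z$ gives
$$|X_i|\le2k(\delta_i+1)\le3k\delta_i. \tag{8}$$

**Step 4: a small cut near each part.** For the same indices $i$, let $U_i$ be the set of vertices within distance $\delta_i$ of $X_i$. Since $X_i$ is connected, (8) and Lemma 8 give $|U_i|=O(k^2\delta_i)$. Define
$$\sigma_i(v)=\bigl(\min\{\mathrm{dist}(v,X_{\le i-h}),\ \delta_i-\mathrm{dist}(v,X_{\ge i})\}\bigr)_+ .$$
This function changes by at most one along an edge. It is $0$ on $X_{\le i-h}$ and on $X_{\le i}\setminus U_i$. It is $\delta_i$ on $X_{\ge i+h}$ and on $X_{\ge i}\setminus U_i$.

Hence some integer $\theta_i\in[\delta_i/3,2\delta_i/3]$ is the value of only $O(k^2)$ vertices. Put $P_i=\{v:\sigma_i(v)\le\theta_i\}$. Then $O(k^3)$ edges leave $P_i$.

**Step 5: selecting a chain.** Scan the indices $h<i\le p-h$ in order of nonincreasing $\delta_i$. Select an index if it differs by at least $2h$ from all indices selected before it.

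Let $i<i'$ be consecutive selected indices. Any index $l$ between them was rejected because of $i$ or $i'$. Thus $i'-i<4h$ and $\delta_l\le\max\{\delta_i,\delta_{i'}\}$. We have $P_i\subseteq P_{i'}$ and
$$P_{i'}\setminus P_i\subseteq U_i\cup X_i\cup\dots\cup X_{i'}\cup U_{i'} .$$
By (8), this slice has $O(k^2(\delta_i+\delta_{i'}))$ vertices.

A path from $P_i$ to the complement of $P_{i'}$ passes through $X_{i+h}$, where $\sigma_i=\delta_i$ and $\sigma_{i'}=0$. Its length is therefore at least $(\delta_i+\delta_{i'})/3$, which exceeds $2+(\delta_i+\delta_{i'})/6$.

Thus the selected sets, together with $\emptyset$ and $V(H)$, form an $O(k^3)$-chain. Each slice, including the first and the last, lies in $O(k)$ parts. By Step 2 and (7), it has bandwidth $O(k^8K)$. Corollary 10(b) gives $\mathrm{bw}(H)=O(k^{14}K)$, which completes the induction.

The last assertion of the theorem follows from Lemma 1. ■

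## 5 Negative results for higher levels

We now show that an exponential loss occurs at every fixed level.

Say that a function on $\{0,1,2\}^q$ has *degree* at most $d$ if it is a sum of functions of at most $d$ coordinates each. We use the sum-of-squares degree lower bound for 3-colorability, which follows by reduction from Grigoriev's bound for parity; see [1, 10]. In dual form it states the following. For every $d$ there are a graph $\Gamma$ on $\{1,\dots,q\}$ that is not 3-colorable, and a linear functional $\mathcal E$ on the functions of degree at most $d$, such that
$$\mathcal E1=1,\qquad \mathcal E f^2\ge0\quad(\deg f\le d/2),\qquad \mathcal E(fM_e)=0\quad(\deg f\le d-2). \tag{9}$$
Here $M_e$ is the indicator that the edge $e$ of $\Gamma$ is monochromatic.

Given the level $r$, fix such a graph for $d=4r+2$. Let $t\ge1$, $K=2^t$ and $R=2^{q+3}K$.

### 5.1 The construction

For $1\le i<i'\le q$ and colors $x,x'$, call the pair $\{(i,x),(i',x')\}$ *compatible* unless $ii'$ is an edge of $\Gamma$ and $x=x'$. Number the compatible pairs $0,\dots,h-1$.

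For an integer $y\ge0$, let its $e$-th *bit* be $\lfloor y/R^e\rfloor\bmod2$, and let its *color* be $x=\lfloor y/R^{h+1}\rfloor\bmod3$. For $i\ge1$, call $y$ *$i$-marked* if the following holds for each compatible pair $e$ that contains $(i,x)$: the $e$-th bit of $y$ is $0$ if $i$ is the smaller index in the pair, and $1$ otherwise. Every $y$ is $0$-marked.

We define rooted trees $S_j(u)$ for integers $j\ge0$ and $u\ge1$. The tree $S_0(u)$ is a path of $u$ edges, rooted at one end. To define $S_{j+1}(u)$, put $u_0=u$ and
$$\ell_i=4|V(S_j(u_i))|,\qquad u_{i+1}=4K\ell_i\qquad(0\le i\le q).$$
The $u_i$ are increasing. Let $U=4K\ell_0\cdots\ell_q$ and $\Pi=UR^{h+1}$.

Start with a *spider*, consisting of a root and legs $0,\dots,q$. Each leg has a *stem* of $4\Pi$ edges, followed by a *track* of $16K\Pi$ edges. Divide each track into *cells* of $U$ edges, numbered $0,1,\dots$ from the stem. A maximal run of cells of one color is a *page*; it has $\Pi$ edges.

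Divide each $i$-marked cell of track $i$ into *segments* of $\ell_i$ edges. Join the midpoint of each segment to the root of a new copy of $S_j(u_i)$. This completes $S_{j+1}(u)$.

**Lemma 12** *We have $\mathrm{bw}(S_t(1))\ge2^t$.*

*Proof.* Consider an injective map to the integers in which every edge has length at most $K$. The *span* of a path is the smallest interval containing its image. A path with $l$ edges has a span of length between $l$ and $Kl$. We say that a path *covers* every subinterval of its span.

We show by induction that $S_j(u)$ has $2^j$ disjoint paths covering a common interval of length $u$. This is clear for $j=0$. Consider $S_{j+1}(u)$, with its root at $0$.

*Finding two pages.* Each track starts within $4K\Pi$ of $0$ and reaches distance at least $8K\Pi$. It therefore covers $[4K\Pi,8K\Pi]$ or the mirror image of this interval. Hence one of the two intervals is covered either by track $0$ and another track, or by all the tracks $1,\dots,q$.

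Start with a subinterval $I$ of length $\Pi$. For each of these tracks in turn, choose a page whose span contains the midpoint of $I$, and intersect $I$ with that span. Each step keeps at least half of $I$, so its final length is at least $UR^h$.

Two of the chosen pages prescribe disjoint sets of bits. This is clear if one of them is on track $0$. Otherwise their colors make some edge of $\Gamma$ monochromatic, and we take the pages at its two ends.

*Finding marked cells.* Process the bits $e=h-1,\dots,0$. Before bit $e$, the interval $I$ has length at least $UR^{e+1}$. It is covered by a subpath of each of the two pages. Both subpaths consist of aligned blocks of $R^{e+1}$ cells and satisfy all their prescriptions on higher bits.

At most one of the two pages prescribes bit $e$. If one does, choose in its subpath an aligned block of $2R^e$ cells whose span contains the midpoint of $I$. Since $R\ge4K$, this span lies in $I$. Keep the half of the block with the correct bit, and replace $I$ by its span. The invariant is preserved.

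At the end, an interval $I$ of length at least $U$ is covered by runs of marked cells on two tracks $i<i'$.

*Applying the induction twice.* Choose a segment of track $i'$ whose span contains the midpoint of $I$. The tree attached to it lies within distance $2K\ell_{i'}\le U/2$ of that midpoint, and hence inside $I$. It has $2^j$ disjoint paths covering an interval $I'$ of length $u_{i'}\ge4K\ell_i$.

In the same way, a tree attached to track $i$ lies inside $I'$. It supplies $2^j$ further paths covering an interval of length $u_i\ge u$. This completes the induction.

For $S_t(1)$ we obtain $2^t$ disjoint edges passing over a common non-integer point. Their left ends are distinct integers, so one of them has length at least $2^t$. ■

### 5.2 A feasible solution at level $r$

**Theorem 13** *For every $r\ge1$ there is a constant $C_r$ such that, for every integer $t\ge1$, some forest $F$ satisfies $\mathrm{bw}_r(F)\le C_rt$ and $\mathrm{bw}(F)\ge2^t$.*

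*Proof.* The forest will be $S_t(1)$ together with isolated vertices, so Lemma 12 gives the second inequality.

Give each spider in $S_t(1)$ its own vector $\chi\in\{0,1,2\}^q$. These vectors determine an integer function $g$ as follows, where values are relative to the root of the spider.

- Leg $0$ runs to the left at unit speed.
- For $i\ge1$, stem $i$ runs monotonically to $(4-\chi_i)\Pi$, in steps of size $0$ or $1$, and takes no value more than twice. Its track continues to the right at unit speed.
- The root of an attached tree has the same value as the midpoint to which it is joined. Copies of $S_0$ run at unit speed.

Each attached tree stays in the interior of the image of its segment.

Suppose cells on distinct tracks $i,i'$ of one spider have images with overlapping interiors. Then $i,i'\ge1$ and the images coincide. The cells have equal bits $0,\dots,h-1$, and their colors differ by $\chi_i-\chi_{i'}$ modulo $3$. If both cells are marked, the corresponding pair cannot be compatible. Thus $ii'$ is an edge of $\Gamma$ and $\chi_i=\chi_{i'}$.

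Let $c=(2q+3)(t+1)$. Give each vertex a label in $\{0,\dots,c-1\}$ that records its depth in the recursion and, for a vertex on a leg, the index of the leg and the parity of its place on it. Put $\psi(v)=c\,g(v)+\mathrm{label}(v)$. Every edge has length less than $2c$ under $\psi$.

Distinct vertices $u,v$ with $\psi(u)=\psi(v)$ belong to different copies of the same depth. They descend from overlapping marked cells of their last common spider. So a particular edge of $\Gamma$, determined by $u$ and $v$, must be monochromatic in the coloring of that spider.

Let $X_{v,p}$ be the indicator of $\psi(v)=p$, where $p$ ranges over an interval containing all possible values. It has degree at most one in each coloring. Let $\tilde{\mathbb E}$ be the tensor product of the functionals (9), one for each spider. Its moment matrix is a Kronecker product of positive semidefinite matrices. By the previous paragraph, it annihilates all multiples of $X_{u,p}X_{v,p}$, $u\ne v$, that have degree at most $4r$ in each coloring.

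Add an isolated vertex $w_p$ for each site $p$, and a new site $\pi_v$ for each tree vertex $v$. Substitute
$$x_{v,p}=x_{w_p,\pi_v}=X_{v,p},\qquad x_{w_p,p}=1-\sum_vX_{v,p},$$
and set all other variables to zero.

The row and column sums are identically one, and the edge constraints hold identically for $k=2c$. Each $x^2-x$ is zero or a sum of products $X_{u,p}X_{v,p}$ with $u\ne v$. Consequently every monomial of degree at most $2r$ has the same value under $\tilde{\mathbb E}$ as its square, and this value is nonnegative. All conditions of Section 2.2 hold, so $\mathrm{bw}_r(F)\le2c$. Since $q$ depends only on $r$, the theorem follows. ■

## 6 Conclusion and summary

Table 1 collects the results. The lower estimate for $\mathrm{bw}_{AT}$ follows from Lemma 1 and Theorem 13.

| Lower bound | Supremum of $\mathrm{bw}(G)$ when the bound is at most $k$ |
|---|---|
| $\mathrm{bw}_{BKRV}$, $\mathrm{bw}_{PR}$, $\mathrm{bw}_{ZKRW}$, $\mathrm{bw}_{dKS}$ | infinite, already for trees |
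| $\mathrm{bw}_{AT}$ | between $2^{\Omega(k)}$ and $2^{O(k\log k)}$ |
| $\mathrm{bw}_r$, fixed $r\ge2$ | between $2^{\Omega_r(k)}$ and $2^{O(k\log k)}$ |

Table 1: Worst-case quality of the bounds, for all sufficiently large $k$.

The cyclic bandwidth lies between $\mathrm{bw}(G)/2$ and $\mathrm{bw}(G)$ (see [6, Section 5.1]), so the second column is the same for cyclic bandwidth. We do not know whether the factor $\log k$ in the exponent can be removed.
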